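# Which mediation proportions can aggregation produce? Exact ranges for multi-exposure-to-multi-mediator models

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging genetic studies often combine many genes into one exposure and many brain measures into one mediator, choosing the weights to make the mediation proportion large. We ask which proportions this choice can produce. For any data set with linearly independent columns and unrestricted weights, we characterize the attainable pairs of total effect and mediation proportion by a one-parameter eigenvalue condition. When the outcome is correlated with both blocks, the proportion takes every real value unless the exposure–mediator covariance satisfies an exact rank-one condition. For linear systems without mediation, we give a sharp bound on the indirect effect created by aggregation. We then consider Gaussian data with a fixed finite-rank signal and block sizes that are fixed fractions, below one, of the sample size. For any number of blocks and unrestricted weights, we find the limiting set of jointly attainable sample and population correlation matrices. This gives the exact threshold at which pure-noise mediators appear to mediate completely, provided there are fewer exposures and mediators in total than subjects. For Gaussian noise mediators and few exposures, a companion result covers sparse weights.

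## 1. Introduction

Genetic risk for brain disorders is spread over many genes, and the imaging measures that may transmit it are also numerous. Mediation analysis in this setting usually begins with a reduction step. The mediation proportion of the reduced variables is then read as the share of the genetic effect that passes through the brain.

One class of methods screens or penalizes individual mediators [1]. A second builds composite mediators from principal components or a likelihood [2, 3]. A third chooses the composite for the amount of mediation it displays. Lee et al. [4] maximize the mediation proportion, and He [5] found the composite with the largest indirect effect in closed form for a single exposure. The multi-exposure-to-multi-mediator (MEMM) method of Wang, Slud and Ma [6] also aggregates the exposures, and rewards the mediation proportion of the resulting pair.

Aggregating the exposures changes the problem. Whatever the exposure aggregator leaves out can affect both the mediator aggregator and the outcome, so the weights determine the confounding. In a sample, the two sets of weights can also be fitted to each other's noise. A reported proportion should therefore be compared with what the choice of weights alone can deliver. To our knowledge this range has not been determined.

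Several related results are available. Omitted-variable bias can be bounded through partial correlations [7], and the mediation proportion is known to be unstable when the total effect is small [8]. The largest spurious correlation with one response is treated in [9], and the largest canonical correlation between two Gaussian blocks in [10, 11]. Montanari and Zhou [12] found the radius of the set of one-dimensional projections of a single Gaussian block. Free probability describes limiting numerical ranges and spectral edges of block models [13, 14, 15]. Mediation depends on three correlations jointly, so we need their whole attainable set, with signal present.

In this paper we determine that set or its relevant projections. Theorem 1 extends He's solution to two aggregators, for data with linearly independent columns. Theorems 2 and 3 describe the mediation that aggregation creates even in the population. Theorem 4 gives an explicit high-dimensional limit for Gaussian data with a fixed finite-rank signal and unrestricted weights. In that limit, the $\kappa n$ noise variables of a block act as one unit vector that the analyst may move a distance $\sqrt\kappa$ in any direction.

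Section 2 presents the model, the algorithm and the theory. Section 3 evaluates the noise threshold numerically, and Section 4 applies the formulas to the dimensions of the UK Biobank analysis in [6]. Section 5 discusses limitations. The high-dimensional results are proved in Appendix A.

## 2. Method

### 2.1 The aggregated mediation model

We regard centered variables as vectors, either in $\mathbb R^n$ (the sample) or in $L^2$ (the population). Let $U$ be the span of the $m$ exposures, $V$ the span of the $q$ mediators, and $y$ the outcome scaled to unit length. Write $P_U,P_V$ for the orthogonal projections and put
$$\hat y=P_Uy,\qquad R_X=\|\hat y\|,\qquad R_M=\|P_Vy\|,\qquad R_{XM}=\|P_{U+V}\,y\|.$$

**Assumption 1.** The exposures and mediators are linearly independent, and $m,q\ge2$.

The largest canonical correlation $\rho$ between $U$ and $V$ is then below one. We use Assumption 1 throughout Sections 2.2 and 2.3.

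A pair of aggregators is a pair of unit vectors $x=\mathbf X\mathbf a\in U$ and $w=\mathbf M\mathbf b\in V$. Set $\alpha=\langle x,w\rangle$, $\tau=\langle x,y\rangle$ and $r=\langle w,y\rangle$. Least squares gives the indirect effect, the direct effect and the mediation proportion:
$$\mathrm{IE}=\frac{\alpha(r-\alpha\tau)}{1-\alpha^2},\qquad \gamma=\tau-\mathrm{IE}=\frac{\tau-\alpha r}{1-\alpha^2},\qquad \mathrm{MP}=\frac{\mathrm{IE}}{\tau}.\tag{1}$$
Mediation is *complete* when $\gamma=0$.

We will repeatedly use the inequality
$$\frac{|\alpha|\sqrt{c^2-\alpha^2}}{1-\alpha^2}\le\frac{c^2}{2\sqrt{1-c^2}},\qquad |\alpha|\le c<1.\tag{2}$$
It is the arithmetic–geometric mean inequality for $\alpha^2(1-c^2)$ and $c^2-\alpha^2$. Equality holds at $\alpha^2=c^2/(2-c^2)$.

### 2.2 The exact range by eigenvalue optimization

For a candidate proportion $p$ and total effect $\tau$, define the following vector and operators on $U$:
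$$z_p=P_U(2p\,y-P_Vy),\qquad D=\hat y\hat y^\top-\tau^2I,$$
$$Q_p=\{R_M^2-4p(1-p)\tau^2\}\,P_UP_VP_U-z_pz_p^\top .$$

**Theorem 1 (Attainable proportions).**

(i) Fix $x$. The values of IE as $w$ varies form an interval containing $0$. A number $t$ lies in it if and only if
$$(2t-\langle P_Vx,y\rangle)^2\le\|P_Vx\|^2\{R_M^2-4t(\tau-t)\}.\tag{3}$$

(ii) Let $0<\tau<R_X$. Some pair has total effect $\tau$ and mediation proportion $p$ if and only if
$$\min_{\mu\in\mathbb R}\lambda_{\max}(Q_p+\mu D)\ge0.\tag{4}$$
These values of $p$ form an interval containing $0$.

Part (i) restates the single-exposure solution of [5] in a form that is quadratic in $x$, which is what makes (ii) possible. The duality used for (ii) is in the spirit of Brickman [16]. At $\tau=R_X$ the vector $x$ is unique, and (i) applies.

*Proof.* (i) The unit sphere of $V$ is connected and contains a vector orthogonal to $x$. This proves the first claim. By (1), $\mathrm{IE}=t$ is equivalent to $\alpha\{r-(\tau-t)\alpha\}=t$, that is,
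$$\langle w,f\rangle\langle w,k\rangle=t,\qquad f=P_Vx,\quad k=P_Vy-(\tau-t)f.\tag{5}$$
On the unit sphere of $V$, the left side fills the interval with endpoints $(\langle f,k\rangle\pm\|f\|\|k\|)/2$. So (5) is solvable exactly when $(2t-\langle f,k\rangle)^2\le\|f\|^2\|k\|^2$. Expanding gives (3).

(ii) With $t=p\tau$ and $\langle x,y\rangle=\tau$, inequality (3) reads $x^\top Q_px\ge0$. Up to the sign of $x$, the constraint $\langle x,y\rangle=\tau$ is $x^\top Dx=0$. Any such unit vector satisfies
$$x^\top Q_px\le\phi(\mu):=\lambda_{\max}(Q_p+\mu D)\quad\text{for all }\mu.$$
Since $D$ is indefinite, the convex function $\phi$ has a minimizer $\mu^*$. Its one-sided derivatives at $\mu^*$ are the smallest and largest values of $x^\top Dx$ over unit top eigenvectors of $Q_p+\mu^*D$. These values bracket zero, so some unit top eigenvector has $x^\top Dx=0$. That vector attains $x^\top Q_px=\phi(\mu^*)$. Finally, a union of intervals containing $0$ is an interval. ∎

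**Algorithm 1 (Largest mediation proportion at total effect $\tau$).**

1. Bisect over $0\le p\le\rho/(\tau\sqrt{1-\rho^2})$. Test each $p$ by the scalar convex minimization (4).
2. At the last accepted $p$, take a top eigenvector $x$ of $Q_p+\mu^*D$ with $\langle x,y\rangle=\tau$.
3. Solve (5) for $w$ in a plane of $V$ containing $f$ and $k$.

The initial bracket is valid because $|\mathrm{IE}|\le|\alpha|/\sqrt{1-\alpha^2}$. The algorithm finds the global maximum to any chosen tolerance, without restarts.

### 2.3 Mediation created by aggregation

Write $\Sigma_{XM}$ and $\Sigma_{XY}$ for the matrices of inner products between the exposures and, respectively, the mediators and the outcome.

**Theorem 2 (Dichotomy).** Suppose $R_X>0$ and $R_M>0$. Then MP is bounded over pairs with $\tau>0$ if and only if
$$\text{every column of }\Sigma_{XM}\text{ is a multiple of }\Sigma_{XY}.\tag{6}$$
If (6) fails, MP takes every real value, using at most two exposures and two mediators.

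*Proof.* Under (6), $P_Uw=c_w\hat y$ with $|c_w|\le\rho/R_X$. Hence $\alpha=c_w\tau$ and $|\mathrm{MP}|\le\rho/(R_X\sqrt{1-\rho^2})$.

Suppose (6) fails. Some combination $w$ of at most two mediators has $r\ne0$ and a vector $\Sigma_{Xw}$ that is not a multiple of $\Sigma_{XY}$. Choose two exposures on which these two vectors have a nonzero $2\times2$ minor. Their span has an orthonormal basis $x_0,x_1$ with
$$\langle x_0,y\rangle=0,\qquad \langle x_1,y\rangle>0,\qquad \alpha_0:=\langle x_0,w\rangle\neq0.$$
Along $x=x_1\cos\varphi+x_0\sin\varphi$ with $|\varphi|<\pi/2$, we have $\tau>0$ and MP is continuous. At the two ends, $\tau\to0$ while $\mathrm{IE}\to\pm\alpha_0r/(1-\alpha_0^2)$. So MP tends to opposite infinities. ∎

Assumption 4 of [6] implies (6) in the population. However, (6) fails almost surely in a sample from a density, and it fails in the population after a generic perturbation. Sparsity does not restore boundedness.

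The analysis in [6] imposes a floor $\tau\ge r_0$ and a sign convention that keeps MP in $[0,1]$. These constraints need not recover the true proportion. For fixed dimensions and a fixed reward $\lambda>0$, dropping the terms that vanish as $n\to\infty$ leaves the MEMM objective
$$\mathcal L=\frac{\sigma^2}{2}\Big\{1-\tau^2+\frac{1-R^2_{x,w}}{1-\alpha^2}\Big\}-\lambda\,\mathrm{MP}.$$
Here $\sigma^2=\operatorname{Var}Y$, and $R_{x,w}$ is the multiple correlation of $y$ with $(x,w)$.

**Corollary 1.** Suppose $m\ge3$, $R_X>0$, $R_M>0$, and (6) fails. The minimizers of $\mathcal L$ over $\{\tau\ge r_0,\ 0\le\mathrm{MP}\le1\}$ satisfy
$$\liminf_{r_0\downarrow0}\mathrm{MP}\ \ge\ 1-\frac{\sigma^2(R_X^2+R_{XM}^2-R_M^2)}{2\lambda}.$$

*Proof.* Choose $w$ with $r$ close to $R_M$ and $P_Uw$ not parallel to $\hat y$. The functionals $\langle\cdot,y\rangle$ and $\langle\cdot,w\rangle$ are independent on $U$ and have a nonzero common kernel. So for each small $\tau>0$ there is a unit $x$ with total effect $\tau$ and $\alpha=\tau/r$. This pair has $\mathrm{MP}=1$ and $R^2_{x,w}=r^2$. Its objective tends to $\sigma^2(2-r^2)/2-\lambda$ as $\tau\to0$.

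Every pair has $\mathcal L\ge\sigma^2(2-R_X^2-R_{XM}^2)/2-\lambda\,\mathrm{MP}$. Compare the two expressions and let $r\to R_M$. ∎

We next compare IE with the true effect. Write the full population regression as $y=u+v+\varepsilon$, with $u\in U$, $v\in V$ and $\varepsilon\perp U+V$. When the full linear model is causal, the natural indirect effect along $x$ is $\langle x,v\rangle$. There is *no mediation* if this vanishes for all $x$, that is, if $v\perp U$.

**Theorem 3 (Sharp bound without mediation).** If there is no mediation, every pair satisfies
$$\mathrm{IE}^2\le\frac{\rho^2}{4(1-\rho^2)}\Big\{\rho^2(R_X^2-\tau^2)+R_{XM}^2-R_X^2\Big\},\qquad|\tau|\le R_X.\tag{7}$$
For any given $\rho\in(0,1)$ and $0<R_X\le R_{XM}<1$, one model with two exposures and three mediators attains every $(\tau,\mathrm{IE})$ allowed by (7).

*Proof.* Since $v\perp U$, we have $u=\hat y$. Write $\hat y=\tau x+Ax'$ and $v=Bv'$, with unit vectors $x'\in U\cap x^\perp$ and $v'$. Then $A^2=R_X^2-\tau^2$ and $B^2=R_{XM}^2-R_X^2$. Put $\beta=\langle w,x'\rangle$ and $\zeta=\langle w,v'\rangle$, taking $\zeta=0$ if $v=0$.

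The vector $w-\zeta v'$ lies in $V$ and has the same projection on $U$ as $w$. Hence $\alpha^2+\beta^2\le\rho^2(1-\zeta^2)$. If $\rho=0$ then $\mathrm{IE}=0$. Otherwise Cauchy–Schwarz gives
$$|r-\alpha\tau|=|A\beta+B\zeta|\le\sqrt{\rho^2A^2+B^2}\,\sqrt{1-\alpha^2/\rho^2}.$$
Now (1) and (2) yield (7).

For sharpness, take orthonormal vectors $x_1,x_2,\xi_1,\xi_2,\xi_3,\xi_4$. Let the exposures be $x_1,x_2$. Let the mediators be $\rho x_j+\sqrt{1-\rho^2}\,\xi_j$ for $j=1,2$, together with $\xi_3$. Set
$$y=R_Xx_1+B\xi_3+\sqrt{1-R_{XM}^2}\,\xi_4.$$
For every $x$, the triple $(\alpha,\beta,\langle w,\xi_3\rangle)$ covers the ellipsoid $\alpha^2+\beta^2=\rho^2(1-\zeta^2)$. So both inequalities can be equalities, with either sign of IE. Theorem 1(i) supplies the intermediate values. ∎

In particular, suppose the mediators have no effect on the outcome at all, so that $v=0$. Complete mediation can still be displayed at total effects up to $R_X\rho^2/(2-\rho^2)$, and this bound is sharp. It is a population phenomenon, so it would replicate in an independent sample.

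**Proposition 1 (Valid pairs).** Fix a pair with $\alpha\ne0$.

(i) IE vanishes for every outcome with $v=0$ if and only if $P_Uw=\alpha x$.

(ii) IE equals $\langle x,v\rangle$ for every outcome if and only if $P_Uw=\alpha x$ and $P_Vx=\alpha w$. That is, $(x,w)$ must be a pair of canonical variates.

*Proof.* We have $\mathrm{IE}=\langle k,u+v\rangle$ with $k=\alpha(w-\alpha x)/(1-\alpha^2)$. Part (i) asks that $P_Uk=0$, which is $P_Uw=\alpha x$. Part (ii) also asks that $P_Vk=P_Vx$, which simplifies to $P_Vx=\alpha w$. ∎

### 2.4 The high-dimensional limit

We now allow $K$ aggregated blocks. MEMM has $K=2$. Larger $K$ covers serial mediators and aggregated outcomes.

**Assumption 2 (Gaussian data with a fixed finite-rank signal).** The $n$ rows are independent copies of a centered Gaussian vector.

- A fixed finite-dimensional space $L$ of Gaussian variables contains $y$ and subspaces $L_1,\dots,L_K$.
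- The variables of block $k$ form a basis of $L_k\oplus N_k$, and $L,N_1,\dots,N_K$ are independent.
- $m_k:=\dim N_k$ satisfies $m_k/n\to\kappa_k\in(0,1)$.

Only spans matter, so the covariance within a block is arbitrary. Gaussian data under Assumption 4 of [6] have this form, provided the finitely many signal correlations do not change with $n$. There $L_1$ is the line of the true exposure aggregator $x_0$, and $L_2$ is spanned by $P_Vx_0$ and the true mediator aggregator.

Each choice of one aggregator per block gives a sample correlation matrix $\hat C$ and a population correlation matrix $C$ of $(x_1,\dots,x_K,y)$. Let $\mathcal S_n$ be the set of all such pairs $(\hat C,C)$.

To define the limit, embed $L$ in an infinite-dimensional Hilbert space, and fix orthonormal vectors $e_1,\dots,e_K$ orthogonal to $L$. Let corr denote the matrix of cosines. Define $\mathcal S$ as the set of pairs
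$$\Big(\operatorname{corr}(u_1+t_1z_1,\dots,u_K+t_Kz_K,\,y),\ \ \operatorname{corr}(u_1+t_1e_1,\dots,u_K+t_Ke_K,\,y)\Big),$$
where
$$u_k\in L_k,\qquad t_k\ge0,\qquad \|u_k\|^2+t_k^2=1,\qquad \|z_k-e_k\|\le\sqrt{\kappa_k}.$$

**Theorem 4 (Limit of the attainable set).** Under Assumption 2, $\mathcal S_n\to\mathcal S$ in Hausdorff distance, in probability.

*Proof.* See Appendix A.

It follows that the global minimum of any continuous criterion of $\hat C$ converges to its minimum over $\mathcal S$. The pairs $(\hat C,C)$ of its minimizers approach the minimizing subset of $\mathcal S$. The theorem thus describes both the fitted values and their values in a replication study. For two blocks, the fitted values have a closed form.

**Corollary 2.** Let Assumption 2 hold with $K=2$ and $\kappa_1+\kappa_2<1$. For $\ell_k\in L$, let $\Pi_k$ be the projection on $L_k$ and set
$$c_k^2=(1-\kappa_k)(1-\|\Pi_k\ell_k\|^2),\qquad s_k^2=\kappa_k(1-\|\Pi_k\ell_k\|^2)-\|\ell_k-\Pi_k\ell_k\|^2.$$
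The set of sample triples $(\alpha,\tau,r)$ converges to
$$\big\{(\langle\ell_1,\ell_2\rangle+\omega,\ \langle\ell_1,y\rangle,\ \langle\ell_2,y\rangle):\ s_1^2\ge0,\ s_2^2\ge0,\ |\omega|\le c_1s_2+s_1c_2\big\}.$$

With no signal, the largest $\alpha$ in this set is $\sqrt{\kappa_1(1-\kappa_2)}+\sqrt{\kappa_2(1-\kappa_1)}$, in agreement with Wachter's spectral edge [10].

**Corollary 3 (Complete mediation by noise).** In Corollary 2, suppose the mediators are independent of the exposures and the outcome. Let $R_0<1$ be the population multiple correlation of the outcome with the exposures. Put
$$R^2=R_0^2+\kappa_1(1-R_0^2),\qquad s_\tau^2=\kappa_1(1-\tau^2/R^2),$$
$$\Psi(\tau)=\max_{0\le r\le\sqrt{\kappa_2}}\frac{r}{1-r^2}\Big\{s_\tau\sqrt{1-\kappa_2}+\sqrt{1-\tau^2-s_\tau^2}\,\sqrt{\kappa_2-r^2}\Big\}.$$
The largest sample total effect among pairs with complete mediation converges in probability to
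$$\tau^*=\max\{\tau\in[0,R]:\ \tau\le\Psi(\tau)\}.$$
Moreover, $\tau^*=R$ if and only if $\kappa_2\ge2R/(1+R)$.

Here $R$ is the limit of the sample multiple correlation. Once $\kappa_2\ge2R/(1+R)$, noise can completely mediate essentially the largest total effect that any exposure aggregator has in the sample.

The next result allows sparse weights and any number of mediators, but requires few exposures.

**Proposition 2 (Restricted mediator weights).** Let $(\mathbf X,\mathbf Y)$ be arbitrary, with $m=o(n)$ and $y\notin U$. Let $\mathbf M$ be independent of them, with independent identically distributed centered Gaussian rows. Let $\mathcal B$ be any deterministic nonempty family of weights, ignoring those with $\mathbf M\mathbf b=0$. For an independent standard Gaussian $Z\in\mathbb R^n$, suppose the maximal spurious correlation satisfies
$$E\Big[\sup_{\mathbf b\in\mathcal B}|\operatorname{corr}(\mathbf M\mathbf b,Z)|\ \Big|\ \mathbf M\Big]\to\varrho<1\quad\text{in probability}.$$
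Then, uniformly over unit $x\in U$,
$$\sup_{\mathbf b\in\mathcal B}\mathrm{IE}=\sqrt{1-\tau^2}\,\frac{\varrho^2}{2\sqrt{1-\varrho^2}}+o_P(1).$$

The limiting largest proportion therefore exceeds one exactly when $0<\tau<\varrho^2/(2-\varrho^2)$. The quantity $\varrho$ is the one studied in [9], and it can be computed from the mediator matrix alone.

## 3. Numerical evaluation

Table 1 evaluates Corollary 3 at the ratios $m/n=q/n$ used in the simulations of [6]. The entries are values of the limiting formulas, not simulation output. The last column is the threshold for a prespecified exposure, from Proposition 2 with $\varrho^2=\kappa_2$.

**Table 1.** Largest total effect that independent Gaussian mediators can appear to mediate completely, with unrestricted weights.

| $\kappa_1=\kappa_2$ | $R_0$ | $R$ | Both aggregators chosen ($\tau^*$) | Exposure prespecified |
|---|---|---|---|---|
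| 0.10 | 0 | 0.32 | 0.13 | 0.05 |
| 0.10 | 0.5 | 0.57 | 0.13 | 0.05 |
| 0.25 | 0 | 0.50 | 0.30 | 0.14 |
| 0.25 | 0.5 | 0.66 | 0.32 | 0.14 |

In each setting, choosing the exposure weights more than doubles the threshold. A single-exposure calculation would substantially understate what noise can produce.

## 4. Application to Real Data

The UK Biobank analysis in [6] has $n=710$ subjects, $m=21$ genes and $q=635$ connectivity measures. It uses $\lambda=0.08$, selects 32 mediators and reports $\mathrm{MP}\approx0.40$. We use only these published figures.

With unrestricted weights, $\kappa_2/(2-\kappa_2)=635/785\approx0.81$. By Corollary 3, Gaussian noise mediators could completely mediate the entire fitted genetic effect whenever its multiple correlation is below $0.81$.

With 32-sparse weights, Proposition 2 gives the relevant benchmark. Noise reaches $\mathrm{MP}=0.40$ at total correlations $0.1$, $0.2$ and $0.3$ once $\varrho^2$ is about $0.08$, $0.15$ and $0.22$, respectively. A prespecified set of 32 mediators already has $\varrho^2\approx0.045$. Selecting the best 32 of 635 increases this by an amount that depends on their covariance.

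Corollary 1 gives a population benchmark. Suppose the outcome has unit variance, the genes explain 1% of it, and the mediators have no effect on it. If the mediators are correlated with the outcome through the genes and (6) fails, then with $\lambda=0.08$ the limiting proportion is at least $0.875$ as the floor tends to zero.

These calculations do not show that the reported pathway is spurious. They show that the value $0.40$ needs to be accompanied by the total effect, the floor $r_0$ and the spurious correlation $\varrho$.

## 5. Discussion

We have determined the mediation proportions that two linear aggregators can produce, and identified two sources of apparent mediation. Omitted exposure directions act in the population and survive replication. Fitted noise acts in the sample. Proposition 1 offers a remedy for the first source. Taking $x$ proportional to $P_Uw$ guarantees a zero population indirect effect when the mediators have no effect on the outcome.

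The high-dimensional results have limits. Theorem 4 assumes Gaussian data and a signal of fixed rank. For restricted weights it gives only an outer bound, and Proposition 2 is exact only for noise mediators and $m=o(n)$. We have not found the limit when both blocks are large and sparse, nor the limit of the $\ell_1$-penalized MEMM estimator itself.

## Appendix A

### Proof of Theorem 4

Let $l_1,\dots,l_d$ be an orthonormal basis of $L$. Let $J:L\to\mathbb R^n$ send a variable to its data vector divided by $\sqrt n$, so that $J^\top J\to I$ in probability. An orthonormal basis of $N_k$ gives, after the same scaling, an $n\times m_k$ matrix $G_k$ with independent $N(0,1/n)$ entries. The objects $J,G_1,\dots,G_K$ are independent. Define the compact sets
$$\mathcal G_n=\{\operatorname{Gram}(Jl_1,\dots,Jl_d,G_1a_1,\dots,G_Ka_K):\ \|a_k\|=1\},$$
$$\mathcal G=\{\operatorname{Gram}(l_1,\dots,l_d,z_1,\dots,z_K):\ \|z_k-e_k\|\le\sqrt{\kappa_k}\}.$$

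**Step 1: Reduction to Gram matrices.** A unit-variance aggregator of block $k$ has the form $u_k+t_k\nu_k$, with $\nu_k$ a unit vector of $N_k$. Its scaled data vector is $Ju_k+t_kG_ka_k$. The population correlations are those of the vectors $u_k+t_ke_k$, whatever the $a_k$ are.

Hence $\mathcal S_n$ and $\mathcal S$ are the images of $\mathcal G_n$ and $\mathcal G$ under the same map, with $(u_k,t_k)$ ranging over the same compact set. This map is uniformly continuous near $\mathcal G$, because $\|u_k+t_kz_k\|\ge1-\sqrt{\kappa_k}>0$. It suffices to prove that $\mathcal G_n\to\mathcal G$.

**Step 2: Replacing an ellipsoid by a ball.** We use Gordon's inequality [17]. Let $A_{ij},B_{ij}$ be finite centered Gaussian arrays with equal variances. Suppose that
$$EA_{ij}A_{ij'}\le EB_{ij}B_{ij'},\qquad EA_{ij}A_{i'j'}\ge EB_{ij}B_{i'j'}\quad(i\ne i').$$
Then, for any constants $\lambda_{ij}$, the variable $\min_i\max_j(A_{ij}-\lambda_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}-\lambda_{ij})$. By taking limits of finite nets, this extends to the compact index sets below.

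Let $T\subset\mathbb R^n$ be compact. Let $G\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$, $h\in\mathbb R^m$ and $\xi\in\mathbb R$ have independent $N(0,1/n)$ entries. Take $i=(a,t)\in S^{m-1}\times T$ and $j=b\in S^{n-1}$, and set
$$A_{ij}=b^\top Ga+\xi,\qquad B_{ij}=b^\top g+a^\top h,\qquad \lambda_{ij}=b^\top t.$$
The covariance of $A$ exceeds that of $B$ by $(1-a^\top a')(1-b^\top b')/n$. This is nonnegative, and it vanishes when $a=a'$. Therefore $\operatorname{dist}(GS^{m-1},T)+\xi$ dominates $\operatorname{dist}(g,T)-\|h\|$. Since $P(\xi\le0)=1/2$,
$$P(GS^{m-1}\text{ meets }T)\le2\,P\big(\mathrm{Ball}(g,\|h\|)\text{ meets }T\big).\tag{A1}$$
By exhaustion, (A1) holds for every closed $T$. For one block, this is the type of comparison behind the radius bound in [12].

**Step 3: The outer inclusion.** Fix $\epsilon>0$ and condition on $J$. Let $F$ be the closed set of tuples $(z_1,\dots,z_K)\in(\mathbb R^n)^K$ whose Gram matrix with $Jl_1,\dots,Jl_d$ is at distance at least $\epsilon$ from $\mathcal G$.

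Apply (A1) to one block at a time, conditioning on the others. Each other block is represented by an ellipsoid or a ball, hence by a compact set. So the set $T$ of vectors $z_k$ that can be completed to a tuple in $F$ is closed. After $K$ applications,
$$P\Big(\prod_kG_kS^{m_k-1}\text{ meets }F\Big)\le2^K\,P\Big(\prod_k\mathrm{Ball}(g_k,\|h_k\|)\text{ meets }F\Big).$$
The vectors $Jl_1,\dots,Jl_d,g_1,\dots,g_K$ are within $o_P(1)$ of an orthonormal system, and $\|h_k\|\to\sqrt{\kappa_k}$ in probability. So every tuple in the product of balls has Gram matrix within $o_P(1)$ of $\mathcal G$, uniformly. The right side tends to zero.

**Step 4: A tree of attainable vectors.** For the reverse inclusion we build a finite part of the Fock-space model of free probability (see [13]) inside the data. The construction uses Gaussian conditioning as in [18].

Fix $d'\ge d$. A *word* is a root in $\{1,\dots,d'\}$ followed by a finite string of letters from $\{1,\dots,K\}$. For the roots, choose orthonormal vectors $\hat f_1,\dots,\hat f_{d'}\in\mathbb R^n$ that depend only on $J$, with $\hat f_j=Jl_j+o_P(1)$ for $j\le d$.

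Process the words $\omega$ up to a fixed length, shortest first. For each $\omega$ and each $k$, do the following.

1. Reveal $G_k^\top\hat f_\omega$. Project it off the earlier vectors $a_{k,\omega'}$ and normalize. Call the result $a_{k,\omega}$.
2. Reveal $G_ka_{k,\omega}$. Project it off all vectors $\hat f$ built so far and normalize. Call the result $\hat f_{\omega k}$.

Both families are orthonormal. At every stage, the part of $G_k$ orthogonal to its earlier left and right probes is conditionally a fresh Gaussian matrix. Only boundedly many probes are made. The components of $G_ka_{k,\omega}$ are therefore as follows.

- Along $\hat f_\omega$, the component is the length of the projected vector in operation 1. This tends to $\sqrt{\kappa_k}$.
- Along an earlier left probe $\hat f_{\omega'}$, the component is zero, because $G_k^\top\hat f_{\omega'}$ lies in the span of the earlier vectors $a_{k,\cdot}$.
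- Along each other vector $\hat f$ built before $\hat f_{\omega k}$, the component is conditionally $N(0,1/n)$.
- The remainder points along $\hat f_{\omega k}$, and its length tends to one.

Thus
$$G_ka_{k,\omega}=\hat f_{\omega k}+\sqrt{\kappa_k}\,\hat f_\omega+o_P(1).\tag{A2}$$

Let $\mathcal F$ be the Hilbert space with orthonormal basis $(f_\omega)$ indexed by all words, and identify $l_j$ with $f_j$ for $j\le d$. Define $S_kf_\omega=f_{\omega k}$. The $S_k$ are isometries whose ranges are orthogonal to each other and to the roots.

For a finitely supported unit vector $\eta_k\in\mathcal F$, the weight $a_k=\sum_\omega\eta_k(\omega)a_{k,\omega}$ is a unit vector. Apply (A2), and approximate general unit vectors by finitely supported ones. This shows that, for any unit $\eta_1,\dots,\eta_K\in\mathcal F$, the matrix
$$\operatorname{Gram}\big(l_1,\dots,l_d,\ S_1\eta_1+\sqrt{\kappa_1}\,\eta_1,\ \dots,\ S_K\eta_K+\sqrt{\kappa_K}\,\eta_K\big)\tag{A3}$$
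is at distance $o_P(1)$ from $\mathcal G_n$.

**Step 5: A dense subset of $\mathcal G$ has the form (A3).** Take $z_k$ with $\|z_k-e_k\|<\sqrt{\kappa_k}$. Such tuples give a dense subset of $\mathcal G$. Choose orthonormal vectors $e_k^*$ orthogonal to $L$ and to all $e_j$ and $z_j$. Put
$$e_k'=e_k\cos\chi_k+e_k^*\sin\chi_k.$$
The distance $\|z_k-e_k'\|$ is below $\sqrt{\kappa_k}$ at $\chi_k=0$ and at least one at $\chi_k=\pi/2$. So we can choose $\chi_k\in(0,\pi/2)$ with
$$z_k=e_k'+\sqrt{\kappa_k}\Big(r_k+\sum_jC_{kj}e_j'\Big),\qquad r_k\perp e_1',\dots,e_K',\qquad\|r_k\|^2+\sum_jC_{kj}^2=1.$$

Here $r_k\ne0$. Otherwise $z_k$ would lie in the span of the $e'_j$ while being orthogonal to every $e_j^*$. This forces $z_k=0$, contradicting $\|z_k\|>1-\sqrt{\kappa_k}$.

The space $\operatorname{span}(L,r_1,\dots,r_K)$ is orthogonal to the $e_j'$. Take $d'$ to be its dimension and identify it with the span of the roots. Consider the equations
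$$E_k=S_k\Big(r_k+\sum_jC_{kj}E_j\Big),\qquad E_k\in S_k\mathcal F.$$
The spaces $S_k\mathcal F$ are mutually orthogonal. So the right side is a contraction for the norm $\max_k\|E_k\|$, with constant $\max_k\sqrt{1-\|r_k\|^2}<1$. Its fixed point satisfies
$$\|E_k\|^2=\|r_k\|^2+\sum_jC_{kj}^2\|E_j\|^2.$$
This linear system has the unique solution $\|E_k\|^2=1$ for all $k$.

Hence the $E_k$ are orthonormal and orthogonal to the roots. The map that fixes the roots and sends $e_k'$ to $E_k$ is an isometry. It sends $z_k$ to $S_k\eta_k+\sqrt{\kappa_k}\,\eta_k$, where $\eta_k=r_k+\sum_jC_{kj}E_j$ is a unit vector. So the chosen Gram matrix has the form (A3).

Applying this to a finite $\epsilon$-net of $\mathcal G$ gives the inner inclusion. Together with Step 3, this proves the theorem. ∎

### Proof of Corollary 2

The nonnegative multiples of $\mathrm{Ball}(e_1,\sqrt{\kappa_1})$ form the cone $\{z:\langle z,e_1\rangle\ge\sqrt{1-\kappa_1}\,\|z\|\}$. So the limiting exposure aggregators are the unit vectors $x$ with
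$$\langle x,e_1\rangle\ge\sqrt{1-\kappa_1}\,\operatorname{dist}(x,L_1).$$
Write $x=\ell_1+x'$ with $\ell_1\in L$ and $x'\perp L$. Then $\|x'\|^2=c_1^2+s_1^2$, and the condition becomes $\langle x',e_1\rangle\ge c_1$.

This is feasible exactly when $s_1^2\ge0$. It says that $x'$ is within angle $\theta_1=\arctan(s_1/c_1)$ of $e_1$, or is zero if $c_1=0$. Also $\theta_1\le\arcsin\sqrt{\kappa_1}$. The same statements hold for $w=\ell_2+w'$ with $e_2$.

Since $\theta_1+\theta_2<\pi/2$, the angle between $x'$ and $w'$ ranges over $[\pi/2-\theta_1-\theta_2,\ \pi/2+\theta_1+\theta_2]$. Therefore $\omega=\langle x',w'\rangle$ ranges over
$$|\omega|\le\|x'\|\|w'\|\sin(\theta_1+\theta_2)=c_1s_2+s_1c_2.\qquad∎$$

### Proof of Corollary 3

Take $L_2=\{0\}$ and $L_1=\mathbb Ru_0$, where $u_0$ is a unit vector with $\langle u_0,y\rangle=R_0$. Let $L=\operatorname{span}(u_0,y)$.

Let $(i_1,i_2)$ be the coordinates of $\ell_1$ along and orthogonal to $u_0$. Then
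$$s_1^2=\kappa_1-\kappa_1i_1^2-i_2^2,\qquad\tau=R_0i_1+\sqrt{1-R_0^2}\,i_2.$$
By Cauchy–Schwarz, the largest $s_1^2$ at a given $\tau$ is $s_\tau^2$. So $\tau$ is feasible exactly when $|\tau|\le R$.

Next let $p_k$ be the coordinate of $\ell_k$ orthogonal to $y$. We have
$$c_1^2+p_1^2=1-\tau^2-s_1^2,\qquad s_2^2+p_2^2=\kappa_2-r^2,\qquad c_2^2=1-\kappa_2.$$
Corollary 2 and Cauchy–Schwarz give
$$|\alpha-\tau r|\le|p_1p_2|+c_1s_2+s_1c_2\le s_1\sqrt{1-\kappa_2}+\sqrt{1-\tau^2-s_1^2}\,\sqrt{\kappa_2-r^2}.$$
Equality is attained, with either sign, by a suitable choice of $p_2$ and $\omega$. The right side increases in $s_1$ while $s_1^2(1-r^2)\le(1-\tau^2)(1-\kappa_2)$. This covers $s_1\le s_\tau$, because $s_\tau^2\le\kappa_1(1-\tau^2)$ and $\kappa_1<1-\kappa_2$.

Hence $\Psi(\tau)$ is the maximum of $r(\alpha-\tau r)/(1-r^2)$ over limiting triples with total effect $\tau$. By (1), $\gamma\le0$ is equivalent to $\tau\le r(\alpha-\tau r)/(1-r^2)$. The function $\Psi$ is nonincreasing on $[0,R]$, since both $s_\tau^2$ and
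$$1-\tau^2-s_\tau^2=1-\kappa_1-\tau^2(1-\kappa_1/R^2)$$
are nonincreasing.

Any limit of sample triples with $\gamma=0$ therefore has $\tau\le\tau^*$. Conversely, let $0<\tau<\tau^*$. Then $\tau<\Psi(\tau)$. With probability tending to one, some sample pair has total effect close to $\tau$ and $\gamma<0$. By Theorem 1(i), the same $x$ has $\gamma=0$ with another $w$. This proves the convergence.

Finally, (2) gives $\Psi(R)=\sqrt{1-R^2}\,\kappa_2/(2\sqrt{1-\kappa_2})$. So $R\le\Psi(R)$ is equivalent to $R\le\kappa_2/(2-\kappa_2)$, which is the stated condition. ∎

### Proof of Proposition 2

The law of $\mathbf M$ is invariant under rotations of $\mathbb R^n$. We may therefore condition on $\mathbf M$ and rotate $(\mathbf X,\mathbf Y)$ by an independent Haar matrix.

Let $H(z)=\sup|\langle w,z\rangle|$, where $w$ ranges over the normalized vectors $\mathbf M\mathbf b$ with $\mathbf b\in\mathcal B$. The function $H$ is 1-Lipschitz, and its mean on the unit sphere tends to $\varrho$. We follow Milman's proof of Dvoretzky's theorem [19]. By concentration on the sphere, $H$ differs from its mean by more than $\delta$ with probability at most $2e^{-cn\delta^2}$, for an absolute constant $c>0$. The unit sphere of $U+\mathbb Ry$ has a $\delta$-net of size at most $(3/\delta)^{m+1}=e^{o(n)}$. A union bound gives $H=\varrho+o_P(1)$ uniformly on that sphere.

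For a unit $x\in U$, write $y=\tau x+\sqrt{1-\tau^2}\,y'$ and $\beta=\langle w,y'\rangle$. Then
$$\mathrm{IE}=\sqrt{1-\tau^2}\,\frac{\alpha\beta}{1-\alpha^2}.$$
All attainable points $(\alpha,\beta)$ have length at most $\varrho+o_P(1)$. In every direction of the plane, some attainable point has a component of absolute value at least $\varrho-o_P(1)$. So, up to a sign that does not affect IE, attainable points come within $o_P(1)$ of every point on the circle of radius $\varrho$. Inequality (2) and its equality case finish the proof. ∎
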